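# Causal Structure Discovery from Arbitrary Mixtures of DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal discovery from unlabeled data generated by a mixture of directed acyclic graphs (DAGs). Saeed, Panigrahi and Uhler showed that, under a poset compatibility assumption, a union of the components represents the mixture and can be learned up to Markov equivalence. We remove this assumption. We give a separation criterion under which the union graph, with its varying nodes marked, represents every mixture exactly, including those that no ancestral graph represents. We then characterize Markov equivalence of mixtures and decide it in polynomial time. If the shared part of the components has degree at most $d$, conditional independence tests of order $d^2$ determine the equivalence class, and this order is optimal. We also give a sound and complete algorithm for constructing graphs in the class. Finally, for components with a common topological order, we determine exactly which nodes can be identified as varying.

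## 1 INTRODUCTION

Data collected across disease subtypes, cell states or time periods are often generated by several causal models on the same variables. If the source of each sample is not recorded, one observes a mixture of DAG models. Two natural goals are to recover the structure that the components share and to find the variables whose mechanisms differ.

Saeed et al. (2020) encoded the conditional independence (CI) relations of such a mixture in a *mixture DAG*. Their main result on learning (Theorem 4.4 and Corollary 4.5) states that a *union graph* on the observed variables has the same separations, and that the FCI algorithm recovers its equivalence class. It assumes *poset compatibility*, which is strictly stronger than the existence of a common topological order of the components. Without it, there may be no maximal ancestral graph (MAG) with the right separations (their Example 2). A general result therefore needs a different separation criterion and a different algorithm.

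We provide both. Our contributions are the following:

- We show that the union graph, with its varying nodes marked, encodes exactly the separations of every mixture DAG (Theorem 3.3).
- We characterize Markov equivalence of arbitrary mixtures and decide it in polynomial time (Theorem 3.7). Deciding inclusion, in contrast, is coNP-complete (Proposition 3.8).
- For $n$ variables and shared degree $d$, we learn the equivalence class from at most $n^{d^2+2}$ tests of optimal order, and construct members of it (Theorem 4.1). The number of components, the number of varying nodes and their in-degrees are unrestricted.
- Under a common topological order, we show that there is a unique smallest set of varying nodes consistent with the CI relations, and we describe it explicitly (Theorem 4.3).

## 2 PRELIMINARIES & RELATED WORK

### 2.1 Graphs and Separation

We write $\mathrm{pa},\mathrm{ch},\mathrm{an},\mathrm{de}$ for parents, children, ancestors and descendants. Each node is its own ancestor and descendant. A set $X$ is *ancestral* if $\mathrm{an}(X)=X$, and a *sink of $X$* is a node of $X$ with no child in $X$. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. The *moral graph* joins any two nodes that lie in a common family. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. We use two standard facts.

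**(F1)** $A$ and $B$ are d-separated given $C$ if and only if $C$ separates them in the moral graph of the subgraph induced on $\mathrm{an}(A\cup B\cup C)$ (Lauritzen et al., 1990).

**(F2)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Reversing a covered edge gives an equivalent DAG. Equivalent DAGs are connected by such reversals, applied only to edges on which they differ (Chickering, 1995).

### 2.2 Mixtures of DAGs

A mixture has component DAGs $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$ on a set $V$ of $n\ge2$ nodes. The set $\Delta$ of *varying* nodes consists of those whose conditional distribution differs between components. The nodes of $I=V\setminus\Delta$ are *invariant*, and they have the same parents in every component.

The mixture DAG $\mathcal D_\mu$ is the disjoint union of the components, together with a source $y$ that points to every copy of every varying node. Let $[A]$ be the set of all copies of nodes of $A$. For disjoint $A,B,C\subseteq V$, we write $A\perp B\mid C$ if $[A]$ and $[B]$ are d-separated given $[C]$ in $\mathcal D_\mu$. Each such statement is a CI relation of the mixture distribution (Saeed et al., 2020, Theorem 3.2). *Mixture faithfulness* is the converse.

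Two mixtures are *Markov equivalent* if they have the same relation $\perp$. If $a\perp b\mid C$, then $C$ is a *separator* of $a$ and $b$. Nodes with no separator are *inseparable*. The *order* of a test of $a\perp b\mid C$ is $|C|$.

The relation $\perp$ inherits the compositional graphoid axioms from d-separation (Pearl, 1988). In particular, $A\perp B\mid C$ holds if and only if $a\perp b\mid C$ for all $a\in A$ and $b\in B$. For $X\subseteq V$, let $\Gamma(X)$ be the undirected graph on $X$ in which $a,b$ are adjacent unless $a\perp b\mid X\setminus\{a,b\}$. As in every graphoid, the following holds.

**(F3)** If $A,B,C\subseteq X$ and $C$ separates $A$ from $B$ in $\Gamma(X)$, then $A\perp B\mid C$ (Pearl and Paz, 1987).

### 2.3 Earlier Work on Mixtures

Spirtes (1994) proved a Markov property for a graph that superimposes the components, but this graph misses some CI relations. Strobl (2023) allows general mixtures and obtains sound orientations from longitudinal data. He also shows that the arrowheads of FCI can be misleading.

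The closest work after Saeed et al. (2020) is that of Varıcı et al. (2024a), who study inseparable pairs without poset compatibility. They give necessary conditions in general and a characterization for mixtures of trees, and they find the inseparable pairs with $O(n^22^n)$ tests. Varıcı et al. (2024b) use interventions. Mazaheri et al. (2026) use rank constraints when all components have the same graph. To our knowledge, none of these works characterizes Markov equivalence of general mixtures or learns their equivalence class.

For cyclic graphs, equivalence was characterized by Richardson (1997). Meek and Sadeghi (2026) treat a large class of mixed graphs under generalized d-separation. The preorder in our Definition 3.5 adapts the ordered upward stability of Sadeghi (2017) and is related to the inducing vertices of Meek and Sadeghi.

## 3 MARKED UNION GRAPH AND MARKOV EQUIVALENCE

In this section we represent every mixture by a graph on $V$, and then determine when two such graphs are equivalent.

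### 3.1 Marked Union Graph

**Definition 3.1 (Marked Union Graph).** A *marked union graph* is a triple $\mathcal U=(\mathcal G,\Delta,F)$. Here $\mathcal G$, the *shared DAG*, is a DAG on $V$ in which the nodes of $\Delta$ have no parents, and $F$ is a set of edges $w\Rightarrow\delta$ with $w\in I$ and $\delta\in\Delta\setminus\mathrm{an}_{\mathcal G}(w)$.

For a given mixture, $\mathcal G$ consists of the edges into invariant nodes. We put $w\Rightarrow\delta$ if, in some component, $w$ has a varying child that is an ancestor of $\delta$.

Thus $\mathcal G\cup F$ consists of the edges of the union graph of Saeed et al. that have an invariant endpoint. The paths defining $F$ are $\Delta$-child-through paths in the sense of Varıcı et al. (2024b). From now on, parents, ancestors, sinks and moral edges refer to $\mathcal G$ unless stated otherwise.

Every marked union graph comes from a mixture. Take as components $\mathcal G$ and, for each $\delta\in\Delta$, the DAG obtained from $\mathcal G$ by adding the edges of $F$ into $\delta$. We call this the *star mixture* of $\mathcal U$.

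For $v\in I$, let
$$\beta(v)=\{\delta: w\Rightarrow\delta\text{ for some }w\in\mathrm{de}(v)\}.$$
By Definition 3.1, $\beta(v)\cap\mathrm{an}(v)=\emptyset$.

**Definition 3.2.** Let $X$ be ancestral. The set $Q(X)$ consists of $\Delta\cap X$ and all $v\in I\cap X$ for which there is a path
$$v=v_0\to v_1\to\dots\to v_r\Rightarrow\delta,\qquad r\ge0,\quad v_1,\dots,v_r\notin X,\quad \delta\in X.$$
We call $\delta$ a *witness* for $v$. A varying node is its own witness. The graph $H(X)$ is the moral graph of $\mathcal G[X]$ together with all edges between nodes of $Q(X)$.

Equivalently, an invariant $v\in X$ lies in $Q(X)$ if $v\Rightarrow\delta$ for some $\delta\in X$, or if $v$ has a child $c\notin X$ with $\beta(c)\cap X\neq\emptyset$. Two consequences are immediate.

**(Q1)** If $v\in Q(X)$ has witness $\delta$, the same is true in every ancestral $X_0\subseteq X$ that contains $v$ and $\delta$.

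**(Q2)** An invariant sink $v$ of $X$ lies in $Q(X)$ if and only if $\beta(v)\cap X\ne\emptyset$.

### 3.2 Separation Criterion

**Theorem 3.3 (Separation).** *For every mixture and all disjoint $A,B,C\subseteq V$, we have $A\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in $H(\mathrm{an}(A\cup B\cup C))$.*

*Proof.* Let $X=\mathrm{an}(A\cup B\cup C)$. Let $\mathcal N$ be the moral graph of the subgraph of $\mathcal D_\mu$ induced on the ancestors of $[A\cup B\cup C]$. For each $j$, it contains a copy of the moral graph of $\mathcal G[X]$. Call the edges of these copies *plain*. We prove two claims about a node $v\in X$.

*If a copy $v^{(j)}$ meets a non-plain edge, then $v\in Q(X)$.* We may assume $v\in I$. The edge lies in the family of some node $m^{(j)}$ of $\mathcal N$ with $m\notin X\cap I$, so $v\to m$ in $\mathcal D^{(j)}$. Follow a directed path of $\mathcal D^{(j)}$ from $m$ to $X$, stopping at its first node $\delta\in X$. Either $\delta=m$, or $\delta$ has a parent outside $X$ in $\mathcal D^{(j)}$. In both cases $\delta\in\Delta$. Let $w$ precede the first varying node on $v\to m\to\dots\to\delta$. Then $w\Rightarrow\delta$, and the segment from $v$ to $w$ shows that $v\in Q(X)$.

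*If $v\in Q(X)$, then some copy of $v$ is joined to $y$ in $\mathcal N$ by a path whose interior avoids $[X]$.* This is clear for $v\in\Delta$. Otherwise take the path of Definition 3.2, and a component $j$ in which $v_r$ has a varying child $u$ that is an ancestor of $\delta$. Both $v_r^{(j)}$ and $y$ are parents of $u^{(j)}$, so $v_0^{(j)},\dots,v_r^{(j)},y$ is such a path.

By (F1), it remains to compare paths in $\mathcal N$ and $H(X)$. Take a path of $\mathcal N$ from $[A]$ to $[B]$ that avoids $[C]$. If all its edges are plain, it projects to $H(X)$. Otherwise, by the first claim, its maximal initial and final plain segments connect $A$ and $B$ to $Q(X)\setminus C$, which is a clique of $H(X)$.

Conversely, take a path of $H(X)$ from $A$ to $B$ that avoids $C$. If it avoids $Q(X)$, it lifts to any copy. Otherwise, lift the segment up to its first node in $Q(X)$, and the segment from its last such node, to the copies given by the second claim. Joining them through $y$ connects $[A]$ to $[B]$ outside $[C]$. ∎

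For $d\ge1$, call $\mathcal U$ *$d$-sparse* if every invariant node has at most $d$ neighbors in $\mathcal G$. This holds as soon as one component has maximum degree at most $d$. For $x\in I$, put
$$D(x)=(\mathrm{de}(x)\setminus\{x\})\cup\mathrm{de}(\beta(x)).$$
This set is closed under taking descendants and is disjoint from $\mathrm{an}(x)$.

**Corollary 3.4.** *Let $X$ be ancestral and $x\in I$.*

*(a) $\Gamma(X)=H(X)$, and any two varying nodes are inseparable.*

*(b) Every non-edge of $H(X)$ has an endpoint $a\notin Q(X)$. The set $M$ of neighbors of such an $a$ satisfies $a\perp X\setminus(M\cup\{a\})\mid M$. If $\mathcal U$ is $d$-sparse, then $|M|\le d^2$.*

*(c) For $z$ outside the family of $x$, we have $x\perp z\mid\mathrm{pa}(x)$ if and only if $z\notin D(x)$.*

*Proof.* Parts (a) and (b) follow from Theorem 3.3. For the bound, an invariant node with $c\le d$ children has at most $d+c(d-1)\le d^2$ moral neighbors.

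For (c), take $X=\mathrm{an}(\{x,z\})$. If $z\notin D(x)$, then $x$ is a sink of $X$ and $x\notin Q(X)$ by (Q2), so its neighbors are its parents. If $z\in\mathrm{de}(x)$, a directed path connects $x$ to $z$. In the remaining case, $x$ is a sink and $z\in\mathrm{de}(\delta)$ for some $\delta\in\beta(x)$. Then $x$ is adjacent to $\delta$ by (Q2), and a directed path from $\delta$ to $z$ avoids $\mathrm{pa}(x)$. ∎

**Example 1.** Let $V=\{1,2,3,4\}$ and $\Delta=\{2,4\}$, with components $1\to2\to3$ and $2\to3\to4$. The marked union graph is $1\Rightarrow2\to3\Rightarrow4$. By Theorem 3.3, the only pairwise separations are $1\perp4\mid\emptyset$ and $1\perp3\mid2$. From these, FCI orients $3\leftrightarrow4$ using the discriminating path $\langle1,2,4,3\rangle$, although node 3 is invariant. Hence, without poset compatibility, bidirected edges need not identify varying nodes, even under a common topological order.

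### 3.3 Markov Equivalence

Theorem 3.3 does not directly compare two mixtures, because their ancestral sets differ. We therefore introduce a substitute for ancestry that depends only on $\perp$.

**Definition 3.5.** We write $u\preceq x$ if, whenever $A\perp B\mid C$ and $A\cup B\cup C$ contains $x$ but not $u$, we have $u\perp A\mid C$ or $u\perp B\mid C$.

By composition, $u$ can then be added to $B$ or to $A$. For an ancestral set $X$, a *$u$-bypass of $X$* is a path in $H(X\cup\mathrm{an}(u))$ whose ends are nonadjacent nodes of $H(X)$ and whose interior, possibly empty, lies outside $X$.

**Lemma 3.6.**

*(a) The relation $\preceq$ is transitive, and $u\in\mathrm{an}(x)$ implies $u\preceq x$.*

*(b) Suppose that $X\supseteq A\cup B\cup C$ and that each $u\in X$ satisfies $u\preceq x$ for some $x\in A\cup B\cup C$. Then $A\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in $\Gamma(X)$.*

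*(c) We have $u\preceq x$ if and only if no ancestral set containing $x$ has a $u$-bypass.*

Below, primed symbols refer to a second marked union graph $\mathcal U'$ on $V$.

**Theorem 3.7 (Equivalence).** *$\mathcal U$ and $\mathcal U'$ are Markov equivalent if and only if*

*(i) $u\preceq x$ for each edge $u\to x$ of $\mathcal G'$, and $u\preceq'x$ for each edge $u\to x$ of $\mathcal G$; and*

*(ii) $H(X)=H'(X)$ for each $X$ that is ancestral in both $\mathcal G$ and $\mathcal G'$.*

*Both conditions can be checked in time polynomial in $n$.*

The lemma and the theorem are proved in Appendix A. Neither assumes sparsity. The next result, proved in Appendix B, shows that one cannot obtain such a test by checking two inclusions separately, unless P = NP.

**Proposition 3.8.** *Deciding whether every separation statement of $\mathcal U$ holds in $\mathcal U'$ is coNP-complete, even if $\mathcal U'$ is a single DAG.*

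## 4 LEARNING WITHOUT POSET COMPATIBILITY

We now assume mixture faithfulness and correct CI tests, so that the tests report $\perp$.

### 4.1 Recovering the Equivalence Class

Let $\omega(\mathcal U)$ be the largest size of a set of pairwise inseparable *invariant* nodes. The following is our main result. Its proof is in Appendix C.

**Theorem 4.1 (Learning).** *Consider any mixture whose marked union graph $\mathcal U$ is $d$-sparse, and perform the at most $n^{d^2+2}$ tests of order at most $d^2$.*

*(a) From the outcomes and $d$, one can compute $\preceq$ and decide any statement $A\perp B\mid C$ in time $n^{O(d^2)}$. In particular, the outcomes determine the Markov equivalence class.*

*(b) For $t\ge\omega(\mathcal U)$, Algorithm 1 runs in time $n^{O(d(d+t))}$ and returns only graphs equivalent to $\mathcal U$. For every equivalent $d$-sparse $\mathcal U^\circ$ with $\omega(\mathcal U^\circ)\le t$, including $\mathcal U$ itself, some returned graph has the same varying nodes as $\mathcal U^\circ$ and a shared DAG Markov equivalent to that of $\mathcal U^\circ$.*

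*(c) For every $d\ge1$, there are two inequivalent $d$-sparse mixtures that agree on all tests of order less than $d^2$.*

---

**Algorithm 1: Construction of marked union graphs**

**Input:** $d$, $t$, and the outcomes of the tests of order at most $d^2$.

Compute $\preceq$ and the graph of inseparable pairs. Loop over every choice of

- a set $\Delta'$ obtained by deleting at most $t$ nodes from a maximal clique of this graph;
- a set $T\subseteq V\setminus\Delta'$ with $|T|\le t$; and
- sets $P_w\subseteq V\setminus\{w\}$ with $|P_w|\le d$, for $w\in T$.

For each choice, do the following.

1. Let $E$ contain the arc $u\to x$ whenever $x\notin\Delta'$, $u$ and $x$ are inseparable, and $u\preceq x$.
2. For $w\in T$, let $D_w=\{z\notin P_w\cup\{w\}: w\not\perp z\mid P_w\}$. Delete from $E$ all arcs from $D_w$ to $V\setminus D_w$.
3. In the undirected graph underlying $E$, orient the edges at $\Delta'$ away from $\Delta'$. For each path $p-m-q$ with $p,q$ nonadjacent and $m,q\notin\Delta'$, orient $p\to m\leftarrow q$ if a tested separator of $p,q$ omits $m$, or if $p,q$ are inseparable and $m\to q\notin E$. Extend to a DAG $\mathcal G'$ without new v-structures. Abandon the choice if this fails.
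4. Compute $F'$ from $\mathcal G'$ and $\Delta'$ by the rule in Lemma C.3.
5. Return $(\mathcal G',\Delta',F')$ if it is $d$-sparse and reproduces all test outcomes, and continue with the next choice.

---

If $\omega$ is unknown, one can increase $t$ until a graph is returned. The parameter $\omega$ affects only the time needed to construct graphs, and it is large only when the components together form large strongly connected sets.

**Corollary 4.2.** *If $\mathcal U$ is $d$-sparse and every strongly connected component of $\bigcup_j\mathcal D^{(j)}$ has at most $s$ nodes, then $\omega(\mathcal U)\le(d+1)s$. In particular, under a common topological order, Algorithm 1 with $t=d+1$ takes time $n^{O(d^2)}$.*

*Proof.* Let $u,x\in I$ be inseparable and nonadjacent in $\mathcal G$. Corollary 3.4(c) gives $u\in D(x)$ and $x\in D(u)$, so they lie in the same strongly connected component. Hence pairwise inseparable invariant nodes from distinct strongly connected components form a clique of $\mathcal G$, which has at most $d+1$ nodes. ∎

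### 4.2 Identifying the Varying Nodes

Call $\mathcal U$ *ordered* if $\mathcal G\cup F$ is acyclic. Mixtures with a common topological order have ordered graphs, and the star mixture of an ordered graph has such an order. For $\delta\in\Delta$, let
$$W_\delta=\{w\in I:\ w,\delta\text{ are inseparable and }\delta\notin\mathrm{pa}(w)\},$$
and define
$$\Delta^*=\{\delta\in\Delta:\ W_\delta\not\subseteq W_\gamma\text{ and }W_\gamma\not\subseteq W_\delta\text{ for some }\gamma\in\Delta\}.$$

**Theorem 4.3 (Varying Nodes).** *Let $\mathcal U$ be ordered. Every equivalent ordered $\mathcal U'$ has $\Delta'\supseteq\Delta^*$, and some equivalent ordered $\mathcal U'$ has $\Delta'=\Delta^*$. If $\mathcal U$ is $d$-sparse, then $\Delta^*$ can be computed from CI tests in time $n^{O(d^2)}$.*

The proof is in Appendix D. Proposition 4.6 of Saeed et al. (2020) gives a sufficient condition for a node to vary. Theorem 4.3 gives the exact identifiable set, assuming only a common order. In Example 1, $W_2=\{1\}$ and $W_4=\{3\}$, so $\Delta^*=\{2,4\}$. The order assumption cannot be dropped.

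**Example 2.** Take disjoint paths $a-c-b$ and $a'-c'-b'$, and let $\Delta$ consist of any one node from each. Orient each path away from its varying node. Give every invariant node an $F$-edge to the varying node of the other path.

An ancestral set $X$ meeting both paths has $Q(X)=X$. So for all nine choices of $\Delta$, the only pairwise separations are $a\perp b\mid c$ and $a'\perp b'\mid c'$, and no node varies in every equivalent mixture. Yet $\Delta=\emptyset$ is impossible. In a DAG with only these separations, both triples would be ancestral by Lemma 3.6(a), and hence separated from each other.

## 5 DISCUSSION

The marked union graph represents every mixture of DAGs, and its equivalence class can be tested and learned without poset compatibility. Our results concern exact CI relations, and we have not studied finite samples. Algorithm 1 enumerates many cases and is not tuned for practical use.

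Two questions remain open for components without a common order. The first is whether a member of the equivalence class can be constructed in time whose exponent does not depend on $\omega$. The second is whether there is a graphical description of the nodes that vary in all equivalent mixtures, with no restriction on their sparsity.

# APPENDIX

## A Proofs of Lemma 3.6 and Theorem 3.7

*Proof of Lemma 3.6.* Let $A\perp B\mid C$, where $A\cup B\cup C$ contains $x$ but not $u$. Put $X=\mathrm{an}(A\cup B\cup C)$ and $X^+=X\cup\mathrm{an}(u)$.

Suppose $X$ has no $u$-bypass. Then deleting the nodes outside $X$ from a path of $H(X^+)$ leaves a path of $H(X)$. So $C$ separates $A$ from $B$ in $H(X^+)=\Gamma(X^+)$, and hence separates $u$ from one of them. By (F3), $u\perp A\mid C$ or $u\perp B\mid C$. This proves the "if" part of (c). It also shows that $u\in\mathrm{an}(x)$ implies $u\preceq x$, since then $X^+=X$.

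Now let $u\preceq x\preceq z$, and take a statement involving $z$ but not $u$. Add $x$ to one side if it is absent, then add $u$, and use decomposition to remove $x$ if it was added. This proves transitivity.

In (b), one direction is (F3). For the other, add the remaining nodes of $X$ to $A$ or $B$ one at a time. This gives $\tilde A\perp\tilde B\mid C$ with $\tilde A\cup\tilde B\cup C=X$. By weak union, $\Gamma(X)$ has no edge between $\tilde A$ and $\tilde B$.

Finally, let $u\preceq x$, let $X\ni x$ be ancestral, and let $ab$ be a non-edge of $H(X)$. By (a), every $v\in\mathrm{an}(u)$ satisfies $v\preceq x$. Applying (b) to $a\perp b\mid X\setminus\{a,b\}$ and the set $X^+$ shows that no $u$-bypass joins $a$ and $b$. ∎

We record one property of bypasses. The family of a node of $X$ is a clique of $H(X)$, and no edge of a bypass is an edge of $H(X)$. Therefore
$$\text{each moral edge of a $u$-bypass of $X$ lies in the family of a node of }\mathrm{an}(u)\setminus X.\tag{1}$$

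*Proof of Theorem 3.7.* Conditions (i) and (ii) are necessary by Lemma 3.6(a) and Corollary 3.4(a). Conversely, assume them. Given $A,B,C$, let $X$ be the smallest superset of $A\cup B\cup C$ that is ancestral in both DAGs. By (i) and Lemma 3.6(a), Lemma 3.6(b) applies to $X$ in both mixtures. By (ii), it gives the same answer in both.

For the running time, we show that any violation occurs on one of polynomially many sets. For $a\in I$ and $S\subseteq V$, let $\mathrm{cl}_a(S)$ be the smallest ancestral set $Y\supseteq S\cup\{a\}$ that contains every child $c$ of $a$ with $\beta(c)\cap Y\neq\emptyset$. It is computable in polynomial time. If $X\supseteq S\cup\{a\}$ is ancestral and $a\notin Q(X)$, then
$$X_0:=\mathrm{cl}_a(S)\subseteq X\qquad\text{and}\qquad a\notin Q(X_0).\tag{2}$$
In particular, each neighbor of $a$ in $H(X_0)$ is a neighbor of $a$ in $H(X)$.

*Checking (i).* Suppose an ancestral $X\ni x$ has a $u$-bypass. Take a shortest one, with ends $a\notin Q(X)$ and $b$. Since $Q(X\cup\mathrm{an}(u))$ is a clique, the bypass has at most one non-moral edge. Choose witnesses for the two ends of that edge, if it exists. Let $S$ consist of $b$, $x$ and those witnesses that lie in $X$.

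By (1), (2) and (Q1), the same path is a $u$-bypass of $\mathrm{cl}_a(S)$. So $u\preceq x$ can be decided by graph searches on the sets $\mathrm{cl}_a(S)$ with $x\in S$ and $|S|\le4$. The same applies to $\preceq'$.

*Checking (ii).* By symmetry, suppose $ab$ is an edge of $H'(X)$ but not of $H(X)$, with $a\notin Q(X)$. Let $S$ consist of $b$ and either a node of $X$ whose $\mathcal G'$-family contains $a,b$, or witnesses for $a,b\in Q'(X)$. Define $\mathrm{cl}_a(S)$ as before, but require it to be ancestral in both DAGs. Then (2) still holds, and $ab$ remains an edge of $H'(X_0)$. So it suffices to examine these closures for $|S|\le3$. ∎

## B Proof of Proposition 3.8

A statement that holds in $\mathcal U$ and fails in $\mathcal U'$ certifies non-inclusion, so the problem is in coNP. For hardness we encode a CNF formula by a layered graph, in the spirit of Gabow et al. (1976).

For a formula with $k$ clauses, take nodes $a=c_0,c_1,\dots,c_k=b$, one node for each occurrence of a literal, and nodes $v_i,v_i',e_i$ for each variable $i$. Let $Z_i\neq\emptyset$ be the set of occurrences of variable $i$, and let $B_i=Z_i\cup\{v_i,v_i',e_i\}$.

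In $\mathcal U$, the invariant nodes are $a$ and all $v_i,v_i'$. The edges are
$$a\to v_i\leftarrow e_i,\qquad a\to v_i'\leftarrow z,\qquad v_i\Rightarrow z,\qquad v_i'\Rightarrow e_i,\qquad a\Rightarrow c_j,$$
for $z\in Z_i$ and $0<j<k$.

For an ancestral $X\ni a$, we have $a\notin Q(X)$ exactly when $X\setminus\{a,b\}$ is a union of blocks $B_i$. In that case, each node of those blocks lies in $Q(X)$ and is adjacent to $a$. So the pairwise separations with no endpoint among the $v_i,v_i'$ are exactly the statements $a\perp b\mid C$ with $C$ a union of blocks.

The DAG $\mathcal U'$ has edges $c_{j-1}\to z\leftarrow c_j$ for each positive occurrence $z$ in clause $j$, and $c_{j-1}\to z\to c_j$ for each negative one. All other nodes are isolated, so every pairwise statement with an endpoint $v_i$ or $v_i'$ holds.

Identify a union of blocks $C$ with the assignment making variable $i$ true when $B_i\subseteq C$. A path from $a$ to $b$ in $\mathcal U'$ picks one literal from each clause. It is d-connecting given $C$ exactly when all these literals are true. Hence inclusion holds if and only if the formula is unsatisfiable. ∎

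## C Proof of Theorem 4.1

### C.1 Low-order tests determine all separations

We prove part (a). For $a\notin M$ and $|M|\le d^2$, let $Z(a,M)=\{z\notin M\cup\{a\}:a\perp z\mid M\}$. Call the statement $a\perp Z(a,M)\mid M$ *basic*. We claim that $u\preceq x$ as soon as the condition of Definition 3.5 holds for all basic statements. This condition can be read from the test outcomes.

Let $A\perp B\mid C$ involve $x$ but not $u$, and put $X=\mathrm{an}(A\cup B\cup C)$. If $u\in X$, Lemma 3.6(a) gives the required conclusion. So assume $u\notin X$.

Take any non-edge $ab$ of $H(X)$, with $a$ and $M$ as in Corollary 3.4(b), and put $Z_0=X\setminus(M\cup\{a\})$. The basic statement for $(a,M)$ involves all of $X$, and in particular $x$. Thus $u\perp a\mid M$ or $u\perp Z_0\mid M$. By composition,
$$a\perp Z_0\cup\{u\}\mid M\qquad\text{or}\qquad\{a,u\}\perp Z_0\mid M.$$
By weak union, $a$ and $b$ are nonadjacent in $\Gamma(X\cup\{u\})$, and $u$ is not adjacent to both. As this holds for every non-edge, $C$ separates $A$ from $B$ in $\Gamma(X\cup\{u\})$. It therefore separates $u$ from one of them, and (F3) proves the claim.

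To decide an arbitrary statement $A\perp B\mid C$, let
$$X=\{u:u\preceq x\text{ for some }x\in A\cup B\cup C\}.$$
By Lemma 3.6, $X$ is ancestral and it suffices to compute $\Gamma(X)$. By Corollary 3.4 and weak union, $ab$ is a non-edge if and only if, possibly after exchanging $a$ and $b$, some $M\subseteq X\setminus\{a,b\}$ with $|M|\le d^2$ satisfies $X\setminus(M\cup\{a\})\subseteq Z(a,M)$. This proves (a).

Corollary 3.4(b) also shows that every separable pair has a separator of size at most $d^2$. So the tests identify the inseparable pairs.

### C.2 Recovering the shared DAG

Let $T_0=\{w\in I: w\Rightarrow\delta\text{ and }\delta\preceq w\text{ for some }\delta\}$. We call $\Delta'=\Delta$, $T=T_0$, $P_w=\mathrm{pa}(w)$ the *correct choice*.

**Lemma C.1.** *If $t\ge\omega(\mathcal U)$, Algorithm 1 considers the correct choice. For this choice, step 3 produces a DAG $\mathcal G'$ that is Markov equivalent to $\mathcal G$ and in which the nodes of $\Delta$ have no parents.*

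*Proof.* The set $\Delta$ lies in a maximal clique of inseparable nodes, and this clique has at most $\omega$ invariant nodes.

Suppose $w,w'\in T_0$ have a separator $C$. The ancestral set $X=\{u:u\preceq x\text{ for some }x\in C\cup\{w,w'\}\}$ contains the head of an $F$-edge from each of them. So $w,w'\in Q(X)$, contradicting Lemma 3.6(b). Thus $|T_0|\le\omega$, and the correct choice is considered.

For this choice, $D_w=D(w)$ by Corollary 3.4(c). Every edge of $\mathcal G$ enters $E$ in step 1. It survives step 2 because $D(w)$ is closed under descendants. Next we show that, after step 2,
$$u\to x\in E\quad\text{implies}\quad u\notin\mathrm{de}(\beta(x)).\tag{3}$$
Otherwise there are $w\in\mathrm{de}(x)$ and $\delta\in\mathrm{an}(u)$ with $w\Rightarrow\delta$. Then $\delta\preceq u\preceq x\preceq w$, so $w\in T_0$. Since $u\in D(w)$ and $x\notin D(w)$, step 2 deletes the arc.

Let $u\to x\in E$. By (3) and Corollary 3.4(c), $u$ is a parent or a proper descendant of $x$. In the second case, $u\in I$ and $x\notin D(u)$, so $x$ is a parent of $u$. Hence $E$ has the skeleton of $\mathcal G$.

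It remains to check the v-structures. Consider a path $p-m-q$ with $p,q$ nonadjacent in $\mathcal G$. If $m\in\Delta$ or $p,q\in\Delta$, both edges are oriented correctly by the first rule of step 3. So assume $m,q\in I$.

Suppose $p,q$ are separable. By Theorem 3.3, no separator contains $m$ if it is a collider, and every separator contains $m$ otherwise. So step 3 decides correctly.

Suppose $p,q$ are inseparable. By Corollary 3.4(c), neither is an ancestor of the other, and $p\in\mathrm{de}(\beta(q))$. The path is therefore a fork or a collider. For a fork, $m\to q\in E$. For a collider, $m\in\mathrm{de}(\beta(q))$, so $m\to q\notin E$ by (3). Again step 3 decides correctly.

Thus $\mathcal G$ is one admissible extension in step 3, and every admissible extension is equivalent to it by (F2). ∎

**Lemma C.2.** *For such a $\mathcal G'$, the triple $(\mathcal G',\Delta,F)$ is a marked union graph equivalent to $\mathcal U$. It is ordered if $\mathcal U$ is.*

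*Proof.* By (F2), it suffices to treat the reversal of one covered edge between invariant nodes. In the mixture DAG of the star mixture, each copy of this edge is covered. Reversing the copies in turn preserves acyclicity and all d-separations, and produces the star mixture of the new triple. Acyclicity of its components gives the condition on $F$ in Definition 3.1. If $\mathcal G\cup F$ is acyclic, the edge is covered there as well, so reversing it creates no cycle. ∎

### C.3 Recovering the edges into varying nodes

Call an ancestral set *small* if it is the set of ancestors of at most $d+4$ nodes. Let $Q_0(X)$ consist of $\Delta\cap X$ and the endpoints of the non-moral edges of $\Gamma(X)$. Then $Q_0(X)\subseteq Q(X)$, and $Q_0(X)$ can be computed without knowing $F$.

**Lemma C.3.** *Let $(\mathcal G,\Delta,F)$ be $d$-sparse. For $w\in I$ and $\delta\in\Delta\setminus\mathrm{an}(w)$, put $w\Rightarrow\delta$ in $F'$ if, for every small $X$ containing $w$ and $\delta$, the node $w$ is adjacent in $\Gamma(X)$ to all of $Q_0(X)\setminus\{w\}$. Then $(\mathcal G,\Delta,F')$ is equivalent to $(\mathcal G,\Delta,F)$, and it is ordered if the latter is.*

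*Proof.* Since $Q_0(X)\subseteq Q(X)$, we have $F\subseteq F'$.

Let $w\Rightarrow\delta$ be in $F'$, and take $X=\mathrm{an}(w)\cup\{\delta\}$. Both $w$ and $\delta$ are sinks, so the edge between them is not moral. Hence $w\in Q(X)$, and (Q2) gives $\delta\in\beta(w)$. It follows that $\beta'=\beta$ and that acyclicity is preserved. It also follows that, for every ancestral $X$, we have $Q(X)\subseteq Q'(X)$, and each $v\in Q'(X)\setminus Q(X)$ has an $F'$-edge to each of its witnesses.

Suppose $H'(X)\neq H(X)$. Then some $a,b\in Q'(X)$, with witnesses $\delta_a,\delta_b$, are nonadjacent in $H(X)$. Put $S=\{a,b,\delta_a,\delta_b\}$. Replace $X$ by a minimal ancestral subset containing $S$ for which $a,b$ are nonadjacent in $H(X)$. By (Q1), they remain in $Q'(X)$ with the same witnesses.

We may assume $a\notin Q(X)$. Then
$$X=\mathrm{an}\big(S\cup(\mathrm{ch}(a)\cap X)\big),\tag{4}$$
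by minimality, since $a$ also lies outside $Q$ of the set on the right. So $X$ is small. As $a\Rightarrow\delta_a$ is in $F'$, the node $a$ is adjacent to all of $Q_0(X)$. This has two consequences. First, $b\notin Q_0(X)$. Second, $a$ is joined to $\delta_a$ by a moral edge. Since $\delta_a\notin\mathrm{pa}(a)$, it follows that $a$ has a child in $X$.

*Case 1: some child $m$ of $a$ is a sink of $X$.* As $a,b$ are nonadjacent, $m\notin S$ and $b\notin\mathrm{pa}(m)$. If $\beta(m)\cap X=\emptyset$, then $a\notin Q(X\setminus\{m\})$, contradicting minimality. So $m\in Q(X)$ by (Q2).

If $b\in Q(X)$, then $bm$ is a non-moral edge, contradicting $b\notin Q_0(X)$. If $b\notin Q(X)$, then (4) also holds with $\mathrm{ch}(b)$ in place of $\mathrm{ch}(a)$. This is impossible, because the sink $m$ is neither in $S$ nor a child of $b$.

*Case 2: no child of $a$ is a sink of $X$.* By (4), every sink lies in $S$. A child of $a$ in $X$ is an ancestor of a sink, which is neither $a$ nor varying. So $b$ is an invariant sink. Since $\delta_b\in\beta'(b)=\beta(b)$, (Q2) gives $b\in Q(X)$. As $\delta_b\notin\mathrm{pa}(b)$, the edge $b\delta_b$ is not moral. This contradicts $b\notin Q_0(X)$.

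Hence $H'=H$ on all ancestral sets, and Theorem 3.3 gives the equivalence. ∎

### C.4 The main result

*Proof of part (b).* Any returned graph is $d$-sparse and has the same test outcomes as $\mathcal U$, so it is equivalent to $\mathcal U$ by (a). Lemmas C.1–C.3 show that the correct choice returns a graph with varying set $\Delta$ and shared DAG equivalent to $\mathcal G$. This graph is ordered if $\mathcal U$ is. The same argument applies to each $\mathcal U^\circ$, since it has the same outcomes.

Because $\Delta$ is a clique, a maximal clique of inseparable nodes is determined by its invariant nodes. So there are at most $(n+1)^{\omega}$ maximal cliques, and they can be listed in polynomial time per clique (Tsukiyama et al., 1977). There are thus $n^{O(dt)}$ choices. The extension in step 3 can be found, or shown not to exist, in polynomial time (Dor and Tarsi, 1992). Steps 4 and 5 take time $n^{O(d^2)}$ by (a) and Theorem 3.3. ∎

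*Proof of part (c).* Take invariant nodes $a,v_1,\dots,v_d$, and varying nodes $\delta$ and $\delta_{ik}$ for $1\le i\le d$ and $1\le k\le d-1$. Let $\mathcal U$ have the edges $a\to v_i$, $\delta_{ik}\to v_i$ and $v_i\Rightarrow\delta$. Let $\mathcal U'$ have $a\Rightarrow\delta$ in addition. Both are $d$-sparse.

The sets $Q(X)$ and $Q'(X)$ differ only if $X$ contains $a$, $\delta$ and every $v_i$, that is, only if $X=V$. The graph $H'(V)$ is complete, and $H(V)$ lacks only the edge $a\delta$. So the two mixtures differ only in the statement $a\perp\delta\mid V\setminus\{a,\delta\}$, which has order $d^2$. ∎

## D Proof of Theorem 4.3

Call an ordered graph *saturated* if $F=\{w\Rightarrow\delta:\delta\in\Delta,\ w\in W_\delta\}$.

**Lemma D.1.** *Replacing $F$ by this set turns an ordered graph into an equivalent saturated graph.*

*Proof.* The set contains $F$, because the ends of an $F$-edge are inseparable. If $w\in W_\delta$, then $\delta\in D(w)$ by Corollary 3.4(c), so $\delta\in\beta(w)$. Hence the replacement preserves $\beta$ and acyclicity.

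It remains to show that $w\in Q(X)$ for every ancestral $X$ containing $w$ and $\delta$. Otherwise, (2) gives $w\notin Q(X_0)$ for $X_0=\mathrm{cl}_w(\{\delta\})$. Every node of $X_0$ is an ancestor of $w$ or $\delta$ in the DAG $\mathcal G\cup F$, so $X_0$ contains no common child of the two. They are therefore nonadjacent in $H(X_0)$, contradicting inseparability. ∎

In a saturated graph, draw a bidirected edge between any two varying nodes. Two nodes are then inseparable exactly when they are joined by an edge. For two invariant nodes, this holds because $u\in D(x)$ and $x\in D(u)$ would give a cycle in $\mathcal G\cup F$.

**Lemma D.2.** *In a saturated graph, let $p,q$ be separable and both adjacent to $m$. If both edges have an arrowhead at $m$, then no separator of $p,q$ contains $m$. Otherwise every separator does.*

*Proof.* Let $C$ be a separator and $X=\mathrm{an}(C\cup\{p,q\})$. In the first case, $m\in X$ would make $p,q$ adjacent in $H(X)$: they are parents of $m$ if $m\in I$, and lie in $Q(X)$ if $m\in\Delta$.

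In the second case, say the edge between $m$ and $q$ is directed out of $m$, and suppose $m\notin C$. Then $m\notin X$, since otherwise $p-m-q$ is a path of $H(X)$. So the edge is $m\Rightarrow q$. Since $p,q$ are separable, $p\in I$, and since $m\notin X$, we have $p\to m$. But then $p,q\in Q(X)$, a contradiction. ∎

In particular, equivalent saturated graphs have the same adjacencies and unshielded colliders. By Lemma D.1, we assume from now on that the given ordered graphs are saturated.

### D.1 The nodes of $\Delta^*$ vary in every equivalent ordered graph

Let $a\in W_\delta\setminus W_\gamma$ and $b\in W_\gamma\setminus W_\delta$, and let $\mathcal U'$ be equivalent and saturated. We show that $\delta\leftrightarrow\gamma$ in $\mathcal U'$, so that $\delta,\gamma\in\Delta'$.

In $\mathcal U$, the only possible edge between $a$ and $\gamma$ is $\gamma\to a$, and the only possible edge between $b$ and $\delta$ is $\delta\to b$. By acyclicity, at most one of them is present. If neither is, then $(a,\delta,\gamma)$ and $(b,\gamma,\delta)$ are unshielded colliders, and the claim follows. By symmetry, it remains to treat the case where $\delta\to b$ and $a,\gamma$ are separable.

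In this case $a,b$ are nonadjacent. Indeed, $b\to a$ would create a cycle. If $a\to b$, then every separator of $a,\gamma$ contains $b$ by Lemma D.2. Its ancestors then include $\delta$, which is a witness for $a$, so it does not separate $a$ from $\gamma$.

Let $C$ be a separator of $a,b$. By Lemma D.2, $\delta\in C$. Hence $\gamma\notin C$, since otherwise both $a$ and $b$ would have witnesses in $C$.

In $\mathcal U'$, as in $\mathcal U$, the triple $(a,\delta,\gamma)$ is a collider and $(a,\delta,b)$ is not. So the edge between $\delta$ and $b$ is directed out of $\delta$. Suppose the edge between $\gamma$ and $\delta$ is directed out of $\gamma$, and put $X=\mathrm{an}_{\mathcal G'}(C\cup\{a,b\})$.

- If $\delta\notin\Delta'$, then $a$ and $\gamma$ are $\mathcal G'$-parents of $\delta\in X$.
- If $\delta\in\Delta'$, then $b\notin\Delta'$, and acyclicity forces $\gamma\to b$ in $\mathcal G'$. So $\gamma\in X$, and $a,\gamma\in Q'(X)$.

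In both cases $a-\gamma-b$ is a path of $H'(X)$ that avoids $C$, a contradiction. Thus $\delta\leftrightarrow\gamma$ in $\mathcal U'$.

### D.2 All other nodes can be made invariant

Let $\delta\in\Delta\setminus\Delta^*$. Partition $\Delta\setminus\{\delta\}$ into
$$L=\{\gamma:W_\gamma\subsetneq W_\delta\},\qquad R=\{\gamma\ne\delta:W_\gamma\supseteq W_\delta\}.$$
Define $\mathcal U'$ by $\Delta'=\Delta\setminus\{\delta\}$ and the following changes. Add to $\mathcal G$ the edges $u\to\delta$ for $u\in W_\delta\cup L$. In $F$, delete the edges into $\delta$ and add $\delta\Rightarrow\gamma$ for $\gamma\in R$.

The graph $\mathcal U'$ is ordered. The only arcs of $\mathcal G'\cup F'$ not in $\mathcal G\cup F$ go from $L$ to $\delta$ or from $\delta$ to $R$. On a cycle, a maximal run of these arcs from $\gamma$ to $\gamma'$ would be entered from a node of $W_\gamma\subseteq W_{\gamma'}$. Skipping all such runs would give a cycle in $\mathcal G\cup F$.

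We now verify the conditions of Theorem 3.7.

*Condition (i).* Since $\mathcal G\subseteq\mathcal G'$, we only need $u\preceq\delta$ for $u\in W_\delta\cup L$. Let $a$ be an end of a $u$-bypass of an ancestral set $X\ni\delta$. We show that $a\in Q(X)$. Applied to both ends, this is a contradiction, and Lemma 3.6(c) gives the claim. We may assume $a\in I$.

If the edge of the bypass at $a$ is moral, then by (1), $a$ has a child $m\in\mathrm{an}(u)\setminus X$. This forces $u\in W_\delta$, so $\delta\in\beta(m)$ and $a\in Q(X)$.

Otherwise $a\in Q(X\cup\mathrm{an}(u))$, with some witness $\gamma$. If $\gamma\in X$, apply (Q1). If not, then $\gamma\in\mathrm{an}(u)$. This forces $\gamma\in L$, because either $\gamma=u\in L$, or $u\in W_\delta\setminus W_\gamma$. So $W_\gamma\subseteq W_\delta$, the node $\delta$ is also a witness, and (Q1) applies.

*Condition (ii).* Let $X$ be ancestral in $\mathcal G'$.

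Suppose first that $\delta\notin X$. The two moral graphs agree, and $Q(X)\subseteq Q'(X)$. Conversely, take a path showing that an invariant $v$ lies in $Q'(X)$, with witness $\gamma$. If it avoids $\delta$, it is also a path of $\mathcal U$. Otherwise $\gamma\in R$ by acyclicity, and the path enters $\delta$ from a node of $W_\delta\subseteq W_\gamma$. Stopping at that node shows $v\in Q(X)$. So $H(X)=H'(X)$.

Now suppose $\delta\in X$, so that $\Phi=W_\delta\cup L\cup\{\delta\}\subseteq X$. The moral graph of $\mathcal G'[X]$ is that of $\mathcal G[X]$ with $\Phi$ made a clique. Paths that have left $X$ cannot meet $\Phi$, so $Q(X)=Q'(X)\cup\Phi$. If $X$ meets $R$, then $\Phi\subseteq Q'(X)$. If not, every $\gamma\in\Delta\cap X$ has $W_\gamma\subseteq W_\delta\subseteq X$, so $Q(X)=\Phi$. In both cases $H(X)=H'(X)$.

Thus $\mathcal U'$ is equivalent to $\mathcal U$. It is saturated, with $W'_\gamma=W_\gamma$ for $\gamma\in L$ and $W'_\gamma=W_\gamma\cup\{\delta\}$ for $\gamma\in R$. The incomparable pairs are unchanged, and hence so is $\Delta^*$. Repeating the construction gives an equivalent ordered graph with varying set $\Delta^*$.

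Consequently, $\Delta^*$ is the smallest varying set of an ordered graph in the equivalence class, and it can be read from any ordered member. If $\mathcal U$ is ordered and $d$-sparse, then $\omega(\mathcal U)\le d+1$ by Corollary 4.2, applied to the star mixture. By Appendix C.4, Algorithm 1 with $t=d+1$ returns an ordered member in time $n^{O(d^2)}$. ∎
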